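\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,algorithm}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\pack}[2]{\langle #1\rangle_{#2}}
\title{Straight-line $w$-bit integer division in $O(\log\log w)$ instructions using word multiplication}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A processor that has a multiplier but no divider can divide without branching, by refining an approximate reciprocal.
A Newton--Raphson step doubles the number of correct bits, so that dividing $w$-bit words in this way takes $\Theta(\log w)$ instructions.

We show that exponentially fewer instructions suffice.
With unit-cost $w$-bit addition, multiplication, comparisons, shifts and bitwise operations, and literals that depend only on~$w$, straight-line code computes the exact quotient and remainder in $O(\log\log w)$ instructions.
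The count is constant if the divisor or the quotient has at most $w^{1-\varepsilon}$ bits, for fixed $\varepsilon>0$, and $m$ independent full-width divisions take $O(m+\log\log w)$ instructions in all.
The full-width bounds extend to square roots and to any fixed algebraic function on a compact interval where it is a simple root of its equation.
These results are asymptotic: they do not yield faster 64-bit code.
\end{abstract}

\section{Introduction}
On processors without a division unit, the compiler has to expand each division into other instructions.
Monniaux and Pain~\cite{MP} argue that this expansion should be straight-line code.
Its running time then does not depend on the operands, and it can be scheduled together with other work, including other divisions.
They give such code, formally verified, for 32-bit and 64-bit words: it refines a low-precision reciprocal, multiplies by the dividend, and corrects the result using the remainder.

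How long must such code be, as a function of the word size~$w$?
Starting from a reciprocal of fixed precision, Newton--Raphson iteration needs $\Theta(\log w)$ instructions, and we know of no better published bound that avoids large tables.
The usual higher-order formulas do not help, since they spend at least $\log_2 k$ multiplications to multiply the precision by~$k$.%
\footnote{In bit complexity, division costs only a constant times as much as multiplication, because the early iterations work on short numbers. On a processor, a short multiplication is one instruction, just like a long one.}
However, all iterations but the last few leave most of the multiplier idle.
We use that idle width to perform many iterations with a constant number of instructions.

Our machine has $w$-bit registers.
Its instructions are: loading a literal; addition, subtraction and multiplication modulo~$2^w$; comparison; logical shifts; bitwise \emph{and}, \emph{or} and \emph{xor}.
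A \emph{program} is a straight-line sequence of these instructions, with no branch and no indexed memory access.
The program, with its literals, is generated at compile time for the given~$w$.
Logarithms are in base~2, and for $1\le n\le w$ we put
\[
  \Lambda(n)=1+\log\frac{\log(2w)}{\log(2w/n)} .
\]
Thus $\Lambda(w)=1+\log\log(2w)$, while $\Lambda(n)\le 1+\log(1/\varepsilon)$ for $n\le w^{1-\varepsilon}$.

\begin{theorem}\label{th:div}
There are programs that compute the quotient and remainder of unsigned $w$-bit integers $a$ and $b\neq0$
\begin{enumerate}
\item[(i)] in $O(\log\log w)$ instructions;
\item[(ii)] in $O(\Lambda(n))$ instructions if $b<2^n$, and likewise if $\lfloor a/b\rfloor<2^n$, where $n\le w$ is known at compile time;
\item[(iii)] in $O(m+\log\log w)$ instructions in total for $m$ arbitrary pairs $(a,b)$, all available at the start.
\end{enumerate}
They can be generated in time polynomial in $w$ and~$m$.
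\end{theorem}

By~(iii), once about $\log\log w$ independent divisions are available, a division costs no more than a multiplication up to a constant factor, which is optimal.
The method is not specific to reciprocals.

\begin{theorem}\label{th:alg}
Fix $P\in\mathbb Z[x,y]$ and a continuous real function $f$ on a closed interval $I\subseteq[0,1]$, such that $P(x,f(x))=0$ and $\partial_yP(x,f(x))\ne0$ on~$I$.
For $x\in I$ a multiple of $2^{-w}$, a program of $O(\log\log w)$ instructions computes $\lfloor 2^wf(x)\rfloor$ and decides whether $2^wf(x)$ is an integer.
For $m$ arguments available at the start, $O(m+\log\log w)$ instructions suffice.
The implied constants depend on $P$ and~$f$.
\end{theorem}

The same two bounds follow for integer square roots, and for correctly rounded division and square root in a binary floating-point format that fits in a word.

The order in which we increase the precision is the one that Reif and Tate~\cite{RT} devised for Boolean circuits.
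The main new step is to carry out a refinement of arbitrarily high order in a constant number of word instructions, with a space overhead that is only polynomial in the order and in $\log w$ (Proposition~\ref{prop:poly}).

\section{Division Algorithms}
Any fixed number of registers can be treated as one signed integer, at constant cost per operation.
We therefore compute freely with $O(w)$-bit integers, and assume that $w$ is a large power of two.
Conditional moves are obtained by masking.
The bit length of a word is obtained in $O(1)$ instructions by the method of Fredman and Willard~\cite{FW}.
Throughout, $W=\log w+2$.

For integers $0\le u_0,\dots,u_{g-1}<2^\sigma$, the \emph{pack} of \emph{stride}~$\sigma$ is
\[
  \pack{u}{\sigma}=\sum_{i<g}u_i2^{i\sigma}.
\]
Its consecutive groups of $\sigma$ bits are its \emph{fields}.
When we solve $g$ instances of a problem together, $g$ is a power of two and each variable is a pack of stride~$w/g$.
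Only the bounds for $m$ operations need this; elsewhere one may take $g=1$, so that each variable is an ordinary integer.

\subsection{Polynomial Evaluation}
Several Newton--Raphson steps, performed without rounding, amount to one polynomial of high degree.
We evaluate it as follows.

\begin{proposition}\label{prop:poly}
For each fixed $v\ge1$ there is an integer $c\ge1$ with the following property.
Let $k,L\ge1$, and let $F\in\mathbb Z[y_1,\dots,y_v]$ be known at compile time, with total degree at most~$k$ and coefficients of absolute value less than~$2^L$.
Suppose that
\begin{equation}\label{eq:room}
  L\,(gkW)^c\le w .
\end{equation}
Then $O(1)$ instructions evaluate $F$ at any $g$ points with integer coordinates in $[0,2^L)$ at which $F$ is nonnegative.
The coordinates and the values are packs of stride~$w/g$.
The bound on the number of instructions depends only on~$v$.
\end{proposition}

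It matters that \eqref{eq:room} is \emph{linear} in~$L$.
A condition such as $L^2\le w$ would leave us at a precision of $\sqrt w$ bits, from which half of the Newton--Raphson steps remain to be done.

Suppose that $F=\sum_e f_e\,y_1^{e_1}\cdots y_v^{e_v}$ has nonnegative coefficients.
Write $y_a=Y_a(2^W)$ and $f_e=F_e(2^W)$, where the coefficients of the polynomials $Y_a$ and $F_e$ are the digits in base~$2^W$.
Then $F(y)=Z(2^W)$, where
\begin{equation}\label{eq:Z}
  Z=\sum_e F_e\,Y_1^{e_1}\cdots Y_v^{e_v}.
\end{equation}
Algorithm~\ref{alg:poly} finds $Z$ from its values at the powers of an $N$-th root of unity $\omega$ modulo an integer~$Q$.
Since $Q$ has only $O(kW)$ bits, we can afford to compute modulo~$Q$ with constant-depth circuits of polynomial size.
A few word multiplications simulate one layer of such a circuit at all $N$ points at once.

\begin{algorithm}[ht]
\caption{Evaluation of a polynomial with nonnegative coefficients}\label{alg:poly}
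\begin{enumerate}
\item For each variable $y_a$, compute $Y_a(\omega^i)\bmod Q$ for all $i<N$, by a discrete Fourier transform.
\item Compute $Z(\omega^i)\bmod Q$ for all $i<N$ in parallel, by~\eqref{eq:Z}.
\item Recover the coefficients of $Z$ by the inverse transform.
\item Return $Z(2^W)$.
\end{enumerate}
\end{algorithm}

\subsection{Full-Width Division}
Algorithm~\ref{alg:div} scales the divisor into $[1/2,1)$ and maintains an approximation~$z$ of its reciprocal, of precision about $\nu$ bits.
The exact meaning of ``precision'', and the constant~$\gamma$, are given in Section~\ref{sec:refine}.
Each round raises the precision as far as the free space in the word allows.
When that space is nearly exhausted, ordinary steps finish the work.
The values of $\nu$ and $k$ depend only on~$w$, so both loops are unrolled at compile time.

\begin{algorithm}[ht]
\caption{Unsigned $w$-bit division of $a$ by $b\ne0$}\label{alg:div}
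\begin{enumerate}
\item Let $\beta$ be the bit length of $b$, and $x=b\,2^{-\beta}$. Select an approximation $z$ of $1/x$ of precision $\nu=1$.
\item While $\nu(2W)^\gamma\le w$: take the largest power of two $k$ with $\nu(kW)^\gamma\le w$; apply $\log k$ steps $z\mapsto z(2-xz)$ at once, using Proposition~\ref{prop:poly} and a truncation of~$x$; set $\nu\leftarrow k\nu$.
\item While $\nu<w$: apply one ordinary step and set $\nu\leftarrow2\nu$.
\item Let $q_0=\lfloor az2^{-\beta}\rfloor$ and $r_0=a-bq_0$. Let $q$ be $q_0-1$ if $r_0<0$, $q_0+1$ if $r_0\ge b$, and $q_0$ otherwise. Return $q$ and $a-bq$.
\end{enumerate}
\end{algorithm}

\subsection{Short Operands and Several Divisions}
If the quotient is short, we simply stop refining early.
If the divisor is short but the dividend is not, we still need about $w$ bits of the reciprocal.
In that case a short reciprocal leaves a residual with few significant bits, and we obtain all the remaining bits at once from the powers of this residual.

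For several divisions, we start with all the approximations in one pack, and split the pack in two whenever they become too long to be refined together.
Both variants are detailed in Section~\ref{sec:counts}.

\section{Proof of Correctness}
A \emph{threshold circuit} consists of gates that output 1 when the number of ones on their incoming wires reaches a fixed threshold; wires may be negated.
Its size is its total number of inputs, outputs, gates and wires.
Besides the bit length computation already cited, we use two published results.
\begin{itemize}
\item The sum and the product of $n$ integers of $n$ bits, and the quotient and remainder of two such integers, have threshold circuits of constant depth and size $n^{O(1)}$, constructible in polynomial time~\cite{BCH,HAB}.
\item There is an absolute integer constant $c_1$ such that, for every $d\ge2$, some prime $p\le d^{c_1}$ satisfies $p\equiv1\pmod d$ (Linnik's theorem~\cite{Linnik}).
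\end{itemize}

\subsection{Operations on Packs}
\begin{lemma}[Change of stride]\label{lem:stride}
Let $u$ have $g$ entries less than $2^\tau$, and let $\sigma\ge2g\tau$.
Each of $\pack u\sigma$ and $\pack u\tau$ is obtained from the other by $O(1)$ operations on $O(g\sigma)$-bit integers.
\end{lemma}
\begin{proof}
Let $K=\sum_{j<g}2^{j(\sigma-\tau)}$.
The product $K\pack u\tau$ is a sum of copies of the $u_i$, starting at the bits $j\sigma+(i-j)\tau$ for $i,j<g$.
These positions are at least $\tau$ apart, so the copies do not overlap.
A mask keeps those with $i=j$, which form $\pack u\sigma$.

In $K\pack u\sigma$, after replacing $j$ by $g-1-j$, the copies start at the bits $(g-1)(\sigma-\tau)+(i-j)\sigma+j\tau$.
Again they do not overlap, and those with $i=j$ form a shifted $\pack u\tau$.
\end{proof}

\begin{lemma}[Fixed linear maps]\label{lem:linear}
Let $(\alpha_{tr})$ be an $R\times R$ matrix, known at compile time, of integers in $[0,A]$, where $1\le A<2^\sigma$.
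If $A\sum_ru_r<2^\sigma$, then $\pack{\alpha u}\sigma$ is obtained from $\pack u\sigma$ by $O(1)$ operations on $O(R^2\sigma)$-bit integers.
\end{lemma}
\begin{proof}
Multiply by $\sum_{t,r}\alpha_{tr}2^{(2Rt+R-1-r)\sigma}$.
The term $\alpha_{tr}u_{r'}$ goes to field $2Rt+(R-1+r'-r)$, where the parenthesis lies in $[0,2R-2]$.
A field thus receives at most one term for each~$r'$, and does not overflow.
Field $2Rt+R-1$ holds $\sum_r\alpha_{tr}u_r$.
A shift and a mask give $\pack{\alpha u}{2R\sigma}$, and Lemma~\ref{lem:stride} applies.
\end{proof}

Rectangular matrices are handled by padding with zeros.

\begin{lemma}[Entrywise products]\label{lem:prod}
Let $u$ and $u'$ have $g$ entries less than $2^\tau$, and let $\sigma\ge8g^2\tau$.
The pack of stride $\sigma$ of the products $u_iu'_i$ is obtained from $\pack u\sigma$ and $\pack{u'}\sigma$ by $O(1)$ operations on $O(g\sigma)$-bit integers.
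\end{lemma}
\begin{proof}
Form $\pack u{2\tau}$ and $\pack{u'}{2g\tau}$ by Lemma~\ref{lem:stride}.
Their product, read with stride~$2\tau$, holds $u_iu'_j$ in field $i+gj$.
Keeping the fields with $i=j$ gives the required products with stride $2(g+1)\tau$.
Since $2g\cdot2(g+1)\tau\le\sigma$, Lemma~\ref{lem:stride} applies again.
\end{proof}

\subsection{Running Many Copies of a Circuit}
A \emph{table} with $C$ columns is an array of \emph{cells} $T_{r,j}\in[0,2^W)$, stored as the integer
\[
  \sum_{r}\sum_{j<C}T_{r,j}\,2^{(rC+j)W}.
\]
It is thus the pack of its rows, with stride~$CW$.
It is \emph{binary} if every cell is 0 or~1.
A column of a binary table \emph{holds} the integer $\sum_r2^rT_{r,j}$.

Any nonnegative integer of at most $CW$ bits already is a one-row table, whose cells are its digits.
The working space of a digit will be the rest of its column.
We therefore never have to move the digits apart, which by Lemma~\ref{lem:stride} would take space quadratic in their number.

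\begin{lemma}\label{lem:circuit}
Consider a threshold circuit of constant depth and size at most~$s$.
Its inputs are all the bits of the cells in one column of a table, and possibly further bits that are known at compile time and may depend on the column.
If $Cs^3\le w$, then $O(1)$ instructions apply the circuit to every column and return the outputs as a binary table.
\end{lemma}
\begin{proof}
Let the table have $R$ rows, so that $RW\le s$.
Multiply it by
\[
  \sum_{i<W}2^{\,i((R+1)CW-1)} .
\]
The $W$ copies do not overlap.
In copy~$i$, bit $i$ of cell $(r,j)$ lands on the lowest bit of cell $(i(R+1)+r,\,j)$.
Keep these bits with a mask, and append the compile-time bits as further rows.
We now have a binary table of at most $3s$ rows containing all the inputs.
By Lemma~\ref{lem:linear}, with a 0--1 matrix acting on the rows, rearrange it to have one row for each input and one row, initially zero, for each gate.

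Regard each input as a gate of threshold~1 with a single wire from itself.
We update all the gates as follows.
First append the complements of the rows.
Then apply Lemma~\ref{lem:linear} to the rows, where $\alpha_{tr}$ is the number of wires from row~$r$ to gate~$t$.
There are at most $2s$ rows and $\alpha_{tr}\le s$.
Since $2s^2<2^W$, the hypothesis of that lemma holds and no carry passes between cells.
Each cell now contains the number of ones entering its gate, which is at most~$s$.
Add $2^{W-1}-\theta$ to every cell, where $\theta\in[0,s+1]$ is the threshold of its gate.
This is one addition of a literal, with no carry between cells.
The top bit of each cell is the new value of the gate, and a shift and a mask restore a binary table.

After as many updates as the depth, all gates are correct.
Lemma~\ref{lem:linear} then selects the output rows.
All integers involved have $O(s^2CW)=O(Cs^3)=O(w)$ bits.
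\end{proof}

\subsection{Polynomial Evaluation}
We now prove Proposition~\ref{prop:poly}.
Write $F=F^+-F^-$, where both parts have nonnegative coefficients.
As the values of $F$ are nonnegative, their pack is the difference of the packs for $F^+$ and~$F^-$.
We may thus assume that $F$ has nonnegative coefficients.

\paragraph{Parameters}
Put
\[
  \ell=(v+5+c_1)kW,\qquad N=\ell L,\qquad C=4Ng .
\]
All circuits below have constant depth and size at most some $s=(kW)^{O(1)}$, with an exponent depending only on~$v$.
We need
\begin{equation}\label{eq:needs}
  Cs^3\le w,\qquad \ell N\le w,\qquad 8g^2NW\le w .
\end{equation}
Each left-hand side is at most $L(gkW)^{O(1)}$, so \eqref{eq:needs} follows from \eqref{eq:room} when $c$ is large enough.

The polynomials $Y_a$ and $F_e$ have at most $L$ coefficients, so their values at~1 are at most $L2^W\le2^{2W}$.
Hence $\deg Z<(k+1)L\le N$, and the coefficients of~$Z$ lie between 0 and
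\[
  Z(1)\le(k+1)^v\,2^{2W(k+1)}\le2^{(v+4)kW}.
\]
By Linnik's theorem, there is a prime $p\equiv1\pmod{2N}$ with $p\le2^{c_1W}$.
Let $Q$ be the least power of $p$ exceeding $2^{(v+4)kW}$; then $Q<2^\ell$.
Take an integer of order $2N$ modulo~$p$, and let $\eta$ be its $(Q/p)$-th power modulo~$Q$.
Then $\eta$ has order $2N$ both modulo~$p$ and modulo~$Q$.
Put $\omega=\eta^2$.
Modulo~$Q$, both $N$ and $\omega^d-1$ for $0<d<N$ are units, so the usual inversion formula holds for the Fourier transform with root~$\omega$.

Our tables have $C$ columns, divided into $g$ \emph{blocks} of $4N$ columns, one for each evaluation point.
A vector of $N$ residues modulo~$Q$ is held by the first $N$ columns of a block of a binary table with $\ell$ rows.
The other columns are zero.%
\footnote{A circuit can be made to output zero on these columns by means of one compile-time bit.}

\paragraph{Input}
By Lemma~\ref{lem:stride} and \eqref{eq:needs}, change the stride of each of the $v$ input packs to~$4NW$.
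The result is a one-row table in which each block contains the coefficients of the corresponding~$Y_a$.
They are less than~$Q$, and Lemma~\ref{lem:circuit}, with a circuit that copies its input, puts them in the required form.

\paragraph{Fourier transform}
Given $(u_j)_{j<N}$ in each block, we want the residues $\hat u_i=\sum_ju_j\omega^{ij}$.
We use Bluestein's identity~\cite{Bluestein}:
\begin{equation}\label{eq:chirp}
  \hat u_i\equiv\eta^{i^2}\sum_{j<N}\bigl(u_j\eta^{j^2}\bigr)\,\eta^{-(i-j)^2}\pmod Q .
\end{equation}
First compute $u'_j=u_j\eta^{j^2}\bmod Q$ by Lemma~\ref{lem:circuit}; the factors $\eta^{j^2}$ are known at compile time.
Next let $\kappa_t=\eta^{-(t-N+1)^2}\bmod Q$ for $0\le t\le2N-2$, and take as a literal the binary table whose column~$t$ holds~$\kappa_t$, all other columns being zero.
Multiply the two tables as integers.

Bit $r$ of $u'_j$ and bit $r'$ of $\kappa_t$ meet in row $r+r'$, at column $j+t$ of the block of~$u'_j$.
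Since $j+t<4N$, the blocks do not interfere.
A cell receives at most $\ell N<2^W$ ones, so there is no carry between cells.
The cells $T_r$ of column $i+N-1$ of a block therefore satisfy
\[
  \sum_r2^rT_r=\sum_{j<N}u'_j\,\kappa_{i+N-1-j}\qquad(0\le i<N),
\]
which is congruent to the sum in~\eqref{eq:chirp}.
Keep these columns and shift them by $N-1$ columns to the start of their block.
Lemma~\ref{lem:circuit} then computes $\hat u_i=\eta^{i^2}\sum_r2^rT_r\bmod Q$.
The transform has taken $O(1)$ instructions.
The inverse transform is obtained in the same way, with $\eta^{-1}$ in place of $\eta$ and an extra factor~$N^{-1}$.

\paragraph{Pointwise evaluation}
Stack the $v$ transformed tables.
By \eqref{eq:Z}, the residue $Z(\omega^i)$ is a sum of at most $(k+1)^v$ products of at most $k+1$ residues.
Each factor is either some $Y_a(\omega^i)$, found in column~$i$ of the block, or some $F_e(\omega^i)$, known at compile time.
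One circuit forms the products exactly, adds them, and takes the remainder modulo~$Q$.
Its depth is constant, independently of~$k$, and its size is $(kW)^{O(1)}$.
We apply it by Lemma~\ref{lem:circuit}.
The inverse transform now gives the exact coefficients of~$Z$, because $\deg Z<N$ and they lie in $[0,Q)$.

\paragraph{Output}
Let $U_0,\dots,U_{\ell-1}$ be the rows of this last table, read as integers.
If $Z_i$ denotes the polynomial $Z$ of block~$i$, then
\[
  \sum_{r<\ell}2^rU_r=\sum_{i<g}Z_i(2^W)\,2^{4NWi}.
\]
Since $Z_i(2^W)\le(k+1)^v2^{(k+1)L}<2^{4NW}$, this is the pack of the values of~$F$, with stride~$4NW$.
Lemma~\ref{lem:linear} computes it with $A=2^\ell$.
Indeed, the last $3N$ columns are zero and $\ell<2^W$, so $2^\ell\sum_rU_r<2^{\ell+(C-3N)W}\le2^{CW}$; and the integers involved have $O(\ell^2CW)=O(w)$ bits.
Lemma~\ref{lem:stride} restores the stride~$w/g$.
This proves Proposition~\ref{prop:poly}.\qed

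\medskip
All literals can be generated in time polynomial in~$w$.
In particular, $p=w^{O(1)}$ and an element of order $2N$ modulo~$p$ can be found by exhaustive search.

\subsection{Refining an Approximation}\label{sec:refine}
Let $I\subseteq[0,1]$ be a closed interval and $\phi:I\to\mathbb R^d$ a continuous function; $|\cdot|$ denotes the maximum norm.
A \emph{quadratic iteration} for $\phi$ is a polynomial map $\Phi:\mathbb R\times\mathbb R^d\to\mathbb R^d$ with integer coefficients such that
\[
  |\Phi(x,z)-\phi(x)|=O\bigl(|z-\phi(x)|^2\bigr)
\]
uniformly for $x\in I$ and $z$ within a fixed distance of~$\phi(x)$.
For division, $I=[1/2,1]$, $\phi(x)=1/x$ and $\Phi(x,z)=z(2-xz)$, so that $\Phi(x,z)-1/x=-x(z-1/x)^2$.

Fix $\phi$ and $\Phi$; constants may depend on them.
After translating $z$ by an integer vector, we may assume that all coordinates of $\phi$ are at least~1.
Polynomials are Lipschitz on bounded sets, so there is an integer $\lambda\ge0$ such that
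\begin{equation}\label{eq:contract}
  |\Phi(\tilde x,z)-\phi(x)|\le2^\lambda\bigl(|z-\phi(x)|^2+|\tilde x-x|\bigr)
\end{equation}
whenever $x\in I$, $\tilde x\in[0,1]$ and $|z-\phi(x)|\le2^{-\lambda}$.

Put $\mu=\lambda+2$.
We say that $z$ has \emph{precision}~$\nu$ if $|z-\phi(x)|\le2^{-\nu-\mu}$ and its coordinates are multiples of $2^{-\nu-\mu-1}$.
They are stored as scaled positive integers.
By uniform continuity, an approximation of precision~1 can be selected from a fixed number of leading bits of~$x$, with $O(1)$ conditional moves.

\begin{lemma}\label{lem:refine}
There is an integer $\gamma\ge1$ with the following property.
Suppose that $g$ approximations of precision $\nu\ge1$, and their arguments $x$ truncated to $w/(2g)$ fractional bits, are given as packs of stride~$w/g$.
Let $k\ge2$ be a power of two.
Then $O(1)$ instructions give approximations of precision~$k\nu$ in each of these cases:
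\begin{enumerate}
\item[(a)] $\nu(gkW)^\gamma\le w$;
\item[(b)] $k=2$ and $\nu(2g)^\gamma\le w$.
\end{enumerate}
Moreover, for one argument $x$ given exactly on $O(w)$ bits, any precision $\nu=O(w)$ can be doubled in $O(1)$ instructions.
\end{lemma}
\begin{proof}
Let $k=2^j$, and let $\tilde x$ be $x$ truncated to $h=k\nu+2\mu$ fractional bits.
In cases (a) and~(b), $h\le w/(2g)$ if $\gamma$ is large, so a shift and a mask provide the pack of the~$\tilde x$.
Define $z_0=z$ and $z_{i+1}=\Phi(\tilde x,z_i)$, without rounding.
If $i<j$ and $|z_i-\phi(x)|\le2^{-2^i\nu-\mu}$, then \eqref{eq:contract} gives
\[
  |z_{i+1}-\phi(x)|\le2^\lambda\bigl(2^{-2^{i+1}\nu-2\mu}+2^{-k\nu-2\mu}\bigr)\le2^{-2^{i+1}\nu-\mu-1}.
\]
By induction $|z_j-\phi(x)|\le2^{-k\nu-\mu-1}$.
The coordinates of $z_j$ are thus positive, and truncating them to multiples of $2^{-k\nu-\mu-1}$ gives precision~$k\nu$.
It remains to compute~$z_j$.

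Let $D\ge2$ bound the degree of~$\Phi$, and let $B\ge2$ bound the sum of the absolute values of its coefficients.
By induction, each coordinate of $z_j$ is an integer polynomial in $(\tilde x,z)$ of degree at most~$D^j$, the absolute values of whose coefficients sum to at most $B^{1+D+\dots+D^{j-1}}$.
Hence each coordinate of $2^{hD^j}z_j$ is an integer polynomial in the nonnegative integers $2^h\tilde x$ and $2^hz$.
Its coefficients and its arguments have $O(hD^j)$ bits.
As $D^j=k^{\log D}$, Proposition~\ref{prop:poly} applies with $v=d+1$, degree $k^{O(1)}$ and $L=\nu k^{O(1)}$.
Its condition \eqref{eq:room} follows from~(a) when $\gamma$ is large.
A shift and a mask perform the final truncation.

If $k=2$, the polynomials have bounded degree and all intermediate values have $O(\nu)$ bits.
We evaluate their positive and negative parts monomial by monomial, using Lemma~\ref{lem:prod}.
This requires $w/g\ge8g^2\cdot O(\nu)$, which follows from~(b) when $\gamma$ is large.
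For the last assertion, evaluate the same polynomials with ordinary arithmetic on $O(w)$-bit integers.
\end{proof}

\subsection{From Approximations to Exact Results}\label{sec:exact}
\paragraph{Quotients}
With the notation of Algorithm~\ref{alg:div}, suppose that $a/b<2^n$ and that $z$ has precision at least~$n$.
Since $b<2^\beta$,
\[
  |az2^{-\beta}-a/b|=a2^{-\beta}\,|z-1/x|\le(a/b)\,2^{-n}<1 .
\]
Thus $q_0$ differs from $\lfloor a/b\rfloor$ by at most~1, and step~4 returns the exact quotient and remainder in $O(1)$ instructions.
Precision $w$ always suffices.

\paragraph{Algebraic functions}
In the setting of Theorem~\ref{th:alg}, put $u_*(x)=1/\partial_yP(x,f(x))$ and $\phi=(f,u_*)$.
Let $\Phi$ map $(x,y,u)$ to $(y',u')$, where
\[
  y'=y-u\,P(x,y),\qquad u'=u\bigl(2-u\,\partial_yP(x,y')\bigr).
\]
Write $\delta=\max(|y-f|,|u-u_*|)$ and assume $\delta\le1$.
By compactness, $u_*$ and $1/u_*$ are bounded and the following estimates are uniform in~$x$.
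Taylor's formula gives $P(x,y)=(y-f)/u_*+O(\delta^2)$, whence
\[
  y'-f=(y-f)(1-u/u_*)+O(\delta^2)=O(\delta^2).
\]
Therefore $\partial_yP(x,y')=1/u_*+O(\delta^2)$, and
\[
  u'-u_*=-(u-u_*)^2/u_*+O(\delta^2)=O(\delta^2).
\]
So $\Phi$ is a quadratic iteration for~$\phi$.

Given an approximation $(y,u)$ of precision at least~$w$, let $t$ be a multiple of $2^{-w}$ nearest to~$y$.
Then $|t-f(x)|<2^{-w}$.
In a fixed neighborhood of the graph of~$f$, the derivative $\partial_yP$ has a constant, known sign.
For large~$w$, the sign of $P(x,t)$, which is computed exactly in $O(1)$ instructions, thus tells whether $f(x)$ is below, equal to or above~$t$.
This determines $\lfloor2^wf(x)\rfloor$ and whether it equals $2^wf(x)$.

For the integer square root of $a>0$, scale $a$ by a power of~4 into $[1/4,1)$, take $P=y^2-x$, and shift the result.
A correctly rounded floating-point quotient or square root is determined by the truncated result with two extra bits, together with a flag for exactness.
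These come from one integer division or square root on $O(w)$ bits.
Exponents, subnormal numbers and special values take $O(1)$ further instructions.

\section{Instruction Counts}\label{sec:counts}
To finish the proofs of Theorems~\ref{th:div} and~\ref{th:alg}, we count the instructions needed to reach the required precision.
The table compares the results with plain Newton--Raphson iteration from a seed of fixed precision.

\begin{center}
\begin{tabular}{lcc}
  Task & Newton--Raphson & This paper\\
  \hline
  One division or square root & $O(\log w)$ & $O(\log\log w)$\\
  Divisor or quotient of $w^{1-\varepsilon}$ bits & $O(\log w)$ & $O(1+\log(1/\varepsilon))$\\
  $m$ independent operations & $O(m\log w)$ & $O(m+\log\log w)$
\end{tabular}
\end{center}

\paragraph{One operation}
We analyze the main loop for general~$g$, as this is needed below.
Let $H=w/(gW)^\gamma$ and start from $\nu=1$.
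While $\nu\le H/2^\gamma$, apply Lemma~\ref{lem:refine}(a) with the largest power of two $k$ such that $k^\gamma\le H/\nu$.
Then $k\ge2$, so $k^{2\gamma}\ge(2k)^\gamma>H/\nu$.
Each round therefore multiplies $\log(H/\nu)$ by at most $1-1/(2\gamma)$, and after $i$ rounds
\begin{equation}\label{eq:schedule}
  \log(H/\nu)\le\Bigl(1-\frac1{2\gamma}\Bigr)^i\log w .
\end{equation}
The loop ends after $O(\log\log w)$ rounds, with
\begin{equation}\label{eq:end}
  \nu>w/(2gW)^\gamma .
\end{equation}
For $g=1$, a further $O(\log W)=O(\log\log w)$ doublings reach precision~$w$.
With Section~\ref{sec:exact}, this proves Theorem~\ref{th:div}(i) and the first bound of Theorem~\ref{th:alg}.

\paragraph{Short quotient: $\lfloor a/b\rfloor<2^n$}
If $w/n$ is at most a fixed power of~$W$, then $\Lambda(n)=\Omega(\log\log w)$ and the general algorithm suffices.
We may thus assume $w/n\ge(2W)^{2\gamma}$.
With $g=1$, this gives $H/n\ge2^\gamma(w/n)^{1/2}$.
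So the loop does not end before $\nu\ge n$, and $\log(H/n)\ge\frac12\log(2w/n)$.
By \eqref{eq:schedule}, precision $n$ is reached after $O(\Lambda(n))$ rounds, and we then go directly to step~4.

\paragraph{Short divisor: $b<2^n$}
Let $c$ be the constant of Proposition~\ref{prop:poly} for $v=1$.
As before, we may assume $w/n\ge(8W)^{2c+4}$.
Let $J$ be the largest power of two with
\begin{equation}\label{eq:J}
  nJ^{c+2}W^c\le w .
\end{equation}
Since $w/(nW^c)\ge8^{c+2}(w/n)^{1/2}$, we have $J\ge4(w/n)^{1/(2c+4)}\ge8$.
Put $M=4w/J$, and compute
\[
  A=\lfloor2^M/b\rfloor,\qquad\rho=2^M-Ab .
\]
This quotient has at most $M+1$ bits, and $2w/(M+1)\ge J/4\ge(w/n)^{1/(2c+4)}$.
Hence $\Lambda(M+1)\le\Lambda(n)+O(1)$, and the preceding case computes $A$ and $\rho$ in $O(\Lambda(n))$ instructions.

The residual $\rho$ is less than~$2^n$, so its powers $\rho^j$ for $j<J$ are less than $2^\tau$, where $\tau=nJ$.
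The pack of stride $\tau$ of $(\rho^{J-1},\dots,\rho,1)$ is the value at $\rho$ of the polynomial $\sum_{j<J}2^{(J-1-j)\tau}y^j$.
By \eqref{eq:J}, Proposition~\ref{prop:poly} evaluates it in $O(1)$ instructions, with $g=1$, $k=J$ and $L=nJ^2$.
Also $M\ge2J\tau$ by \eqref{eq:J}, so Lemma~\ref{lem:stride} changes the stride to~$M$, using $O(JM)=O(w)$ bits.
We obtain
\[
  \Gamma=\sum_{j<J}\rho^j\,2^{(J-1-j)M},\qquad\text{which satisfies}\qquad bA\Gamma=(2^M-\rho)\Gamma=2^{4w}-\rho^J .
\]
As $\rho^J<2^{nJ}\le2^w$, the number $A\Gamma2^{-4w}$ is within $2^{-3w}$ of~$1/b$.
Thus $\lfloor aA\Gamma2^{-4w}\rfloor$ differs from the quotient by at most~1, and is corrected as in step~4.
This completes the proof of Theorem~\ref{th:div}(ii).

\paragraph{Several operations}
Let $G$ be the least power of two with $G\ge\log W$.
It suffices to process $G$ instances in $O(G)$ instructions, since $m$ instances fill $\lceil m/G\rceil$ such groups, the last one padded with copies of an instance.

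Place the instances at the leaves of a complete binary tree.
Going up the tree, form at each node with $g$ leaves the packs, of stride~$w/g$, of their initial approximations and of their arguments truncated to $w/(2g)$ fractional bits.
This costs $O(1)$ per node: truncate the arguments of both children with a shift and a mask, shift the packs of the second child by $w/g$ bits, and add.
The entries of the two children are thereby interleaved, and can later be separated by masks and a shift.

At the root, run the main loop with $g=G$.
It costs $O(\log\log w)=O(G)$ instructions and reaches~\eqref{eq:end}.
Now go down the tree.
At a node with $g$ leaves, double the precision by Lemma~\ref{lem:refine}(b) as long as $\nu(2g)^\gamma\le w$; then separate the approximations and pass them to the children.
At the root this takes $O(\log W)=O(G)$ doublings, by~\eqref{eq:end}.
Any other node receives a precision greater than $w/(4g)^\gamma$, and so performs at most $\gamma$ doublings.
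Each leaf ends with $\nu>w/2^\gamma$, and at most $\gamma$ ordinary steps with the exact argument bring it to precision~$w$.
The tree has $2G-1$ nodes, so the total, including the final corrections, is~$O(G)$.
This proves Theorem~\ref{th:div}(iii) and the second bound of Theorem~\ref{th:alg}.

\section{Related Work}
Practical software division by multiplication refines a reciprocal through steps of bounded order~\cite{Rodeheffer,MG,MP}.
A constant number of instructions suffices when the divisor is known in advance~\cite{GM}.
Grandjean and Jachiet~\cite{GJ} divide and extract roots in constant time for arbitrary operands, but after building tables whose size is exponential in the operand length.
Our program for one division contains only $O(\log\log w)$ words of literals.

The closest earlier work is that of Reif and Tate~\cite{RT}.
They use refinements of high order to build Boolean circuits for $n$-bit division of depth $O(\log n\log\log n)$, whose size is within a constant factor of that of logarithmic-depth multipliers.
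The schedule behind \eqref{eq:schedule} is theirs, and computing high powers through a Fourier transform goes back at least to Reif~\cite{Reif}.
These results do not bound the number of word instructions: circuits move bits for free, and these circuits have more than $\log n$ layers.
Conversely, simulating the constant-depth division circuits of~\cite{BCH,HAB} directly in a word handles only operands whose length is a small power of~$w$.
We use those circuits only on the short residues modulo~$Q$.

The reduction of a Fourier transform to one integer product and pointwise operations combines Bluestein's identity with Kronecker substitution.
Harvey and van der Hoeven~\cite{HvdH} use it on Turing machines and trace it to Sch\"onhage.
Lemmas~\ref{lem:stride}--\ref{lem:prod} are variants of standard packing techniques such as those of~\cite{FW}, and the layout of our tables is a form of bit slicing~\cite{Biham}.

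Bshouty, Mansour, Schieber and Tiwari~\cite{BMST} show that Newton's method is asymptotically optimal for approximating square roots by programs whose only constants are 0 and~1.
Theorem~\ref{th:alg} does not contradict this, since our programs may load $w$-bit literals.

\section{Conclusion and Perspectives}
On a machine with a multiplier, bitwise operations and word-sized literals, Newton--Raphson iteration is not asymptotically optimal.
Exact division and square root have straight-line programs of length $O(\log\log w)$, and their cost per operation is constant when about $\log\log w$ independent operations are interleaved.

We have not determined the cost of a single full-width division.
We prove no superconstant lower bound, and whether $O(1)$ instructions suffice remains open.
In our method the obstacle is the factor $k^c$ in~\eqref{eq:room}.
Better circuits would lower~$c$ but would not remove this factor, because the coefficients of~$Z$ take about $k$ times as much space as the value $Z(2^W)$.

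The implied constants are large, and the construction is of no use at $w=32$ or $w=64$.
It has not been implemented, and the proofs have not been checked in a proof assistant.
The part closest to practice may be the sharing of early iterations between several divisions, which needs only the packing lemmas.

\end{document}
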